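# Time-Invariant Linear Average Tracking with Independent Coordinate Updates: Optimal Error and a Threshold at Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how accurately a network can track the average of time-varying $N$-dimensional signals when each agent independently selects one random entry per iteration. We consider time-invariant linear strategies with messages of bounded length and any finite memory. All agents run the same recursion on each entry and use the network only through its symmetric combination matrix. An entry changes only when it is selected or when a message is added to it. The spectral gap $g$ is known within a factor of four. Over networks of spectral dimension at least $d$, we prove that the minimax error per unit drift has order $Ng^{-(4-d)/6}$ for $0<d<1$, $Ng^{-1/2}\log^{2/3}(1/g)$ for $d=1$, and $Ng^{-1/2}$ for $d>1$. The middle case governs networks whose edge weights are bounded below by a small constant, and rings show that its logarithm is necessary. Synchronized selection achieves $O(Ng^{-1/2})$ in every dimension.

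**Keywords:** dynamic average diffusion, coordinate updates, acceleration, lower bounds, spectral dimension.

## 1. INTRODUCTION AND MOTIVATION

Suppose that $K$ networked agents observe signals $r_{k,i}\in\mathbb R^N$ and that each wants to follow the average $\bar r_i=\frac1K\sum_k r_{k,i}$. Ying, Yuan and Sayed [1] proposed that every agent work on one random entry per iteration and leave the other entries alone, apart from adding incoming messages.

When all agents select the same entry, Corollary 1 of [1] gives an error of order $N/(1-\lambda)$ per unit drift, where $\lambda$ is the second largest eigenvalue magnitude of the combination matrix. For independent selections, [1] obtains no closed-form rate, but its simulations suggest that nothing is lost. It also remarks that the technique can be applied to other recursions.

We ask how small the error can be made by choosing the best linear recursion, and whether independence is still harmless at that level. For the strategies and networks specified in Sec. 2, the optimal error per unit drift under independent selection has order $N\,T_d(g)$, where

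$$
T_d(g)=\begin{cases} g^{-(4-d)/6}, & 0<d<1,\\ g^{-1/2}\log^{2/3}(1/g), & d=1,\\ g^{-1/2}, & d>1.\end{cases}\tag{1}
$$

Theorem 1 attains this order with two scalars per message, the same number as in Algorithm 4 of [1], and $O(\log(1/g))$ registers per entry. Theorem 2 shows that no amount of memory improves the order when the message length is bounded. The lower bound does not cover nonlinear strategies or strategies that use time stamps.

**Related works**: Three lines of work are closest to this one.

1) *Dynamic averaging and push-sum*: Dynamic average consensus is developed in [3] and surveyed in [4]. With random activation, exact averaging can be obtained through push-sum weights or companion variables [8]. Rate bounds for static push-sum appear in [7]. In continuous time, the mass dynamics behind [1] is the potlatch process, for which [6] proves a rate given by the two-step spectral gap. That rate is at most of order $g$.

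2) *Accelerated gossip*: Memory gives the rate $\sqrt g$ in synchronous networks [4, 5]. Accelerated pairwise gossip for static signals has been obtained with a global iteration counter [9, 10] or a common clock [11], which make idle variables evolve. Shift-register gossip [12] is nearer to our setting. Its analysis in [13] gives a rate in expectation and a sufficient condition for mean-square convergence. We know of no published counterpart to either bound in (1) at $d=1$. In particular, the usual diameter argument gives only the factor $g^{-1/2}$ on rings.

3) *Borrowed techniques*: The link between mean-square stability and $H_2$ norms goes back to [14]. That causality turns nearly constant damping into logarithmic dispersion is classical in seismology [15], as is realizing such damping by a spectrum of relaxation times [16]. Our two-loop structure resembles those of [3, 8], and maintaining neighborhood sums by sending increments follows [17].

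**Notation**: We use $k,\ell$ for agents, $i$ for iterations, $\imath$ for the imaginary unit, and $\mathbb 1$ for the all-ones vector. Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,B,b$ introduced below, and never on $g$, $N$, $K$ or the memory size. Throughout, $g$ is assumed smaller than such a constant.

## 2. NETWORKS AND BASE STRATEGIES

### 2.1. Networks

Let $A=[a_{\ell k}]$ be the combination matrix and let $L=I-A$. For orthonormal eigenvectors $\phi$ of $L$ with eigenvalues $\mu_\phi\in[0,2]$, the spectral measure at agent $k$ is $\rho_k=\sum_\phi|\phi_k|^2\delta_{\mu_\phi}$.

**Assumption 1 (Topology).** *The network is connected, and $A$ is symmetric and doubly stochastic. The smallest positive eigenvalue of $L$ lies in $[g,4g]$. For fixed $d,B>0$,*

$$
\rho_k([0,\mu])\le B\mu^{d/2}\qquad\text{for all }k\text{ and all }\mu\ge g.\tag{2}
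$$

We denote this class by $\mathcal A_d(g)$. Condition (2) is what we mean by spectral dimension at least $d$. Section 7 shows that it holds with $d=1$ whenever the edge weights are bounded below.

### 2.2. Linear coordinate strategies

Entries are processed separately, so we fix one and treat $r_{k,i}$ as a scalar. Signals are deterministic. We write $r_i=\mathrm{col}\{r_{k,i}\}$ and set $r_0=0$. Let $\xi_{k,i}\in\{0,1\}$ indicate that agent $k$ selects the entry at iteration $i$. This happens with probability $q=1/N$, where $N\ge2$, independently over time. Except in Sec. 3, the selections are also independent across agents.

A *linear coordinate strategy* keeps a register vector $z_{k,i}$ of any finite dimension, starts from $z_{k,0}=0$, and runs

$$
z_{k,i}=z_{k,i-1}+\xi_{k,i}P\begin{bmatrix}z_{k,i-1}\\ r_{k,i}\end{bmatrix}+\sum_\ell a_{\ell k}\,\xi_{\ell,i}\,Q\begin{bmatrix}z_{\ell,i-1}\\ r_{\ell,i}\end{bmatrix},\qquad x_{k,i}=h^{\mathsf T}z_{k,i}.\tag{3}
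$$

The real coefficients $P,Q,h$ may depend on $g,d,B,N$, but must serve the whole class of networks. The strategy has *message length* $b$ if $\operatorname{rank}Q\le b$. This form includes Algorithm 3 of [1], the $(w,v)$ recursion of its Algorithm 4, and the coordinate versions of exact diffusion and EXTRA with any step-size.

The *tracking gain* is the root-mean-square error per unit drift:

$$
\Gamma(A)=\sup\Big\{\big(\mathbb E\|x_i-\bar r_i\mathbb 1\|^2\big)^{1/2}:\ i\ge1,\ \ \|r_j-r_{j-1}\|\le1\text{ for all }j\Big\}.\tag{4}
$$

**Remark:** Taking $\limsup_i$, as in [1], gives the same quantity. To see this, repeat the first $i$ increments of a signal in consecutive blocks. By the parallelogram law, the sign of each block can be chosen so that the mean-square error at its end is at least the original error at time $i$.

## 3. SYNCHRONIZED RANDOM UPDATES

As a baseline, suppose that all agents select the same entry, and let $t$ count its selections. Apply exact diffusion [2] with a small step-size in place of the unit step-size chosen in [1]:

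$$
\psi_t=(1-\eta)x_{t-1}+\eta r_t,\qquad x_t=\tfrac12(I+A)(\psi_t+x_{t-1}-\psi_{t-1}),\qquad \eta=\sqrt{g/2}.\tag{5}
$$

The next bound is the standard momentum calculation, included for comparison.

**Proposition 1 (Synchronized Baseline).** *Under Assumption 1 and synchronized selection, (5) has $\Gamma(A)\le12Ng^{-1/2}$.*

**Proof**: An eigenvalue $a\ne1$ of $\frac12(I+A)$ lies in $[0,1-\eta^2]$. Its mode obeys

$$
x_t=a(2-\eta)x_{t-1}-a(1-\eta)x_{t-2}+a\eta(r_t-r_{t-1}).
$$

The discriminant is nonpositive, so both characteristic roots have modulus $\sqrt{a(1-\eta)}\le1-\eta/2$. A unit increment therefore contributes at most $\eta(j+1)(1-\eta/2)^j$ to the error $j$ selections later. In the constant mode it contributes $(1-\eta)^{j+1}$. These bounds sum to at most $5/\eta$.

Looking backward from any iteration, the age of the last selection and each gap between selections have second moment at most $2N^2$. Minkowski's inequality gives $\Gamma\le\sqrt2N(1+5/\eta)$. ∎

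## 4. INDEPENDENT RANDOM UPDATES

### 4.1. Why one momentum register is inadequate

This subsection is heuristic and is not used in the proofs. If neighbors move with a common velocity $u$ but at different times, they disagree by about $u$. Feeding this disagreement into the velocity with gain $\alpha$ creates noise of variance $\alpha^2u^2$, spread over all modes. If mode $\mu$ retains energy for $\tau(\mu)$ selections, stability requires

$$
\alpha^2\int\tau\,d\rho_k\le C.\tag{6}
$$

Meanwhile, the slowest mode converges at rate about $\sqrt{\alpha g}$. With one momentum register, the intermediate modes of a ring are so lightly damped that (6) forces $\alpha$ to be polynomially small in $g$. We therefore add a small amount of damping at every dyadic time scale.

### 4.2. Multiscale correction

Define $\alpha$ by $T_d(g)=(\alpha g)^{-1/2}$. In the three cases of (1), $\alpha$ equals $g^{(1-d)/3}$, $\log^{-4/3}(1/g)$ and $1$, respectively. In particular, $g<\alpha\le1$. Let $J$ be the smallest integer with $\alpha4^{-J}\le g$. For $0\le l\le J$, set

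$$
\omega_l=\alpha2^{-l},\qquad \theta_l=\frac1{(l+1)^2}+\frac1{(J+1-l)^2}+\frac1{J+1},\qquad \gamma=\omega_J .
$$

These parameters satisfy

$$
\frac{\alpha g}{4}<\gamma^2\le\alpha g,\qquad \sum_l\theta_l\le5,\qquad \frac49\max\{2^{-l},2^{l-J}\}\le\theta_l\le3.\tag{7}
$$

Each agent runs two copies of the same block of registers, and primes mark the second copy. The small constants $\eta,\kappa\in(0,1]$ are fixed in Sec. 5.

---

**Algorithm 1 [Multiscale tracking with independent updates, for one entry at agent $k$]**

**Initialization:** set $y_k,\hat y_k,u_k,v_{0,k},\dots,v_{J,k}$ and their primed copies to zero.

**Repeat for $i=1,2,\ldots$:**

1. If the entry is selected, form the inputs
$$f_k=r_{k,i}-(\gamma^2/\alpha)y_k',\qquad f_k'=\kappa(\gamma/\alpha)u_k.$$
In each copy, with old values on all right-hand sides, compute
$$
\begin{aligned}
m_k&=\eta(f_k-\hat y_k+u_k),\qquad y_k\leftarrow y_k+m_k,\\
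u_k&\leftarrow u_k+\eta\Big[\alpha(f_k-\hat y_k)-\gamma u_k-\sum_l\theta_l\omega_l(u_k-v_{l,k})\Big],\\
v_{l,k}&\leftarrow v_{l,k}+\eta\,\omega_l(u_k-v_{l,k}).
\end{aligned}
$$
Broadcast $(m_k,m_k')$. If the entry is not selected, take $m_k=m_k'=0$.
2. In each copy, set $\hat y_k\leftarrow\hat y_k+m_k-\sum_\ell a_{\ell k}m_\ell$.
3. Output $x_{k,i}=(\gamma^2/\alpha)y_k'$.

---

This is a strategy of the form (3) with $b=2$. It maintains $\hat y=Ly$ and $\hat y'=Ly'$, and it needs no push-sum division.

## 5. CONVERGENCE ANALYSIS

We pass to error coordinates by replacing $y$ with $y-L^\dagger r_i$ and $y'$ with $y'-(\alpha/\gamma^2)\bar r_i\mathbb 1$, where $L^\dagger$ is the pseudoinverse. The tracking error is then $(\gamma^2/\alpha)y'$. Let $S$ collect $(y,u,v)$ from both copies. An iteration first shifts $y,y'$ to account for the change of signal, and then performs

$$
S\leftarrow S+\eta\sum_k\xi_{k,i}[\dot S]_k.\tag{8}
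$$

Here $[\cdot]_k$ keeps the components located at agent $k$. In a real orthonormal eigenbasis of $L$, the linear map $S\mapsto\dot S$ acts on each copy in mode $\mu$ by

$$
\dot y=f-\mu y+u,\qquad \dot u=\alpha(f-\mu y)-\gamma u-\sum_l\theta_l\omega_l(u-v_l),\qquad \dot v_l=\omega_l(u-v_l),\tag{9}
$$

where now $f=-(\gamma^2/\alpha)y'$ and $f'=\kappa(\gamma/\alpha)u$. Dots denote derivatives along (9).

### 5.1. A single mode

Fix $\mu\in\{0\}\cup[g,2]$. Let $\Omega=\max\{\sqrt{\alpha\mu},\gamma\}$, which equals $\sqrt{\alpha\mu}$ unless $\mu=0$. Let $j$ be the smallest index with $\omega_j\le\Omega$, and put $\tau=\tau(\mu)=1/(\theta_j\omega_j)$. Then

$$
\frac1{3\alpha}\le\frac1{3\omega_j}\le\tau\le\frac3\gamma,\qquad \frac\gamma3\le\tau\Omega^2\le9.\tag{10}
$$

These bounds follow from (7). For the last one, use $\Omega<2\omega_j$ if $j\ge1$, and use $\theta_0\ge1$ and $\Omega^2\le2\alpha$ if $j=0$.

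Set $p=\sqrt{\alpha\mu}\,y$ and $p'=\Omega y'$. For each copy define

$$
\begin{aligned}
\mathcal K&=u^2+\sum_l\theta_lv_l^2, &\qquad \mathcal E&=p^2+\mathcal K,\\
\mathcal D&=\mu p^2+\gamma u^2+\sum_l\theta_l\omega_l(u-v_l)^2, & \mathcal R&=p^2+u^2+\tau\mathcal D .
\end{aligned}
$$

Since $\omega_l\ge\gamma$, we have $\gamma\mathcal K\le C\mathcal D$, and hence

$$
\gamma\tau\mathcal E\le C\mathcal R.\tag{11}
$$

**Lemma 1 (Modal Lyapunov Function).** *For a sufficiently small absolute constant $\kappa$, every mode has a quadratic form $W_\mu$ such that*

$$
c\tau(\mathcal E+\mathcal E')\le W_\mu\le C\tau(\mathcal E+\mathcal E'),\qquad \dot W_\mu\le-(\mathcal R+\mathcal R').
$$

**Proof**: Let $U=u+\sum_{l\le j}\theta_lv_l$.

*Nonzero modes.* First consider one copy with $f=0$. Then

$$
\dot{\mathcal E}=-2\mathcal D,\qquad \dot p=\Omega u-\mu p,\qquad \dot U=-\Omega p-\gamma u-\sum_{l>j}\theta_l\omega_l(u-v_l).
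$$

Write $\delta=\sqrt{\tau\mathcal D}$. By (7), (10) and Cauchy–Schwarz, each of the quantities

$$
|u-v_j|,\qquad \frac\mu\Omega|p|,\qquad \sum_{l\le j}\theta_l|u-v_l|,\qquad \frac1\Omega\sum_{l>j}\theta_l\omega_l|u-v_l|
$$

is at most $C\delta$. In particular, $|U|+|v_j|\le C(|u|+\delta)$. For $X_1=-pv_j/\Omega$ and $X_2=pU/\Omega$, it follows that

$$
\begin{aligned}
\dot X_1&=-\Big(u-\frac\mu\Omega p\Big)v_j-\frac{\omega_j}\Omega p(u-v_j)\le-u^2+C\delta(|u|+|p|+\delta),\\
\dot X_2&=\Big(u-\frac\mu\Omega p\Big)U+\frac p\Omega\dot U\le-\frac{p^2}2+C_1(u^2+\delta^2).
\end{aligned}
$$

Moreover, $|X_1|\le\mathcal E/(\Omega\sqrt{\theta_j})$ and $|X_2|\le C\mathcal E/\Omega$, and both bounds are at most $C\tau\mathcal E$. For a large absolute constant $C_2$, the form

$$
V=C_2\tau\mathcal E+(C_1+1)X_1+X_2
$$

is therefore comparable to $\tau\mathcal E$ and satisfies $\dot V\le-\mathcal R/4$.

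A nonzero input adds to $\dot V$ the term

$$
f\,(\Omega\,\partial_pV+\alpha\,\partial_uV)=f\Big[2C_2\tau\Omega p+U-(C_1+1)v_j+2C_2\alpha\tau u+\frac\alpha\Omega p\Big].
$$

We have $\tau\Omega|p|\le\sqrt{\alpha\tau}\,\delta$, $\tau\le3/\gamma$, and $\gamma\le\min\{\alpha,\Omega\}$. Thus the bracket has modulus at most $C(\alpha/\gamma)\sqrt{\mathcal R}$, and

$$
\dot V\le-\mathcal R/8+C_3(\alpha f/\gamma)^2
$$

for some $C_3\ge1$. The actual inputs satisfy

$$
(\alpha f/\gamma)^2\le p'^2\le\mathcal R',\qquad(\alpha f'/\gamma)^2=\kappa^2u^2\le\kappa^2\mathcal R.\tag{12}
$$

If $\kappa\le1/(16C_3)$, we may take $W_\mu=16(V+16C_3V')$.

*The zero mode.* Here $j=J$, $p=0$, and $\tau$ is comparable to $1/\gamma$. From (9),

$$
\dot{\mathcal K}\le-\mathcal D+\gamma p'^2,\qquad \dot{\mathcal K}'\le-\mathcal D'+\kappa^2\mathcal D .
$$

Put $\kappa_1=\kappa(1+\gamma/\alpha)\in[\kappa,2\kappa]$ and $\zeta=p'+U'+\kappa_1U$. The identities

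$$
\dot p'=\gamma u'+\kappa(\gamma^2/\alpha)u,\qquad \dot U'=\kappa\gamma u-\gamma u',\qquad \dot U=-\gamma p'-\gamma u
$$

give $\dot\zeta=-\kappa_1\gamma p'$. Hence

$$
\frac{d}{dt}\frac{\zeta^2}{\kappa_1}\le-\gamma p'^2+\gamma(U'+\kappa_1U)^2\le-\gamma p'^2+C_4(\mathcal D'+\kappa^2\mathcal D),
$$

with $C_4$ independent of $\kappa$. If $4(C_4+1)\kappa^2\le1$, the form

$$
\zeta^2/\kappa_1+(C_4+1)(\mathcal K'+2\kappa^2\mathcal K)
$$

has derivative at most $-\frac12\gamma p'^2-\mathcal D'-\kappa^2\mathcal D$. Once $\kappa$ is fixed, this form is comparable to $\mathcal E+\mathcal E'$. Multiplying it by $C/\gamma$ gives $W_0$. ∎

### 5.2. Convergence of Algorithm 1

**Theorem 1 (Tracking Bound).** *There is a step-size $\eta=\eta(d,B)$ such that, under Assumption 1 and independent selection, Algorithm 1 satisfies*

$$
\big(\mathbb E\|x_i-\bar r_i\mathbb 1\|^2\big)^{1/2}\le C\sum_{j=1}^i\Big(1-\frac c{N\,T_d(g)}\Big)^{i-j}\|r_j-r_{j-1}\|\tag{13}
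$$

*for every signal. In particular, $\Gamma(A)\le CN\,T_d(g)$, and the mean-square error tends to zero whenever the increments do.*

**Proof**: We first verify (6). Modes with index $j=0$ have $\tau\le1/\alpha$. Modes with index $j\ge1$ have $\mu<\alpha4^{1-j}$, and this threshold exceeds $g$. By (2),

$$
\alpha^2\int\tau\,d\rho_k\le\alpha+2^dB\,\alpha^{1+d/2}\sum_{j=1}^J\frac{2^{j(1-d)}}{\theta_j}.
$$

Each of the three terms of $\theta_j$ handles one case. The sum is at most $C$ if $d>1$, at most $C(\alpha/g)^{(1-d)/2}$ if $d<1$, and at most $J(J+1)$ if $d=1$. Our choice of $\alpha$ gives (6) in every case.

Let $W$ and $R$ be the sums of $W_\mu$ and $\mathcal R+\mathcal R'$ over all modes. In one mode, (10), (12) and $\mu^2y^2\le\mathcal D/\alpha$ give

$$
(f-\mu y)^2\le\frac{C(\mathcal R+\mathcal R')}{\alpha\tau}.
$$

Note that (12) also holds for $\mu=0$. Using (9) and $\gamma\le\omega_l\le\alpha$, we obtain for either copy

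$$
\dot y^2\le C(\mathcal R+\mathcal R'),\qquad \dot u^2+\sum_l\theta_l\dot v_l^2\le\frac{C\alpha}\tau(\mathcal R+\mathcal R').\tag{14}
$$

Lemma 1 and (10) then imply $W(\dot S)\le CR$.

For a state supported at agent $k$, the value of $W$ is the $\rho_k$-average of $W_\mu$ evaluated at that agent's components. Therefore (6) and (10) give

$$
\sum_kW([\dot S]_k)\le C\sum_{\text{copies}}\Big[\|\dot y\|^2+\alpha^{-2}\Big(\|\dot u\|^2+\sum_l\theta_l\|\dot v_l\|^2\Big)\Big]\le CR.
$$

The last step uses Parseval's identity, (14), and $\alpha\tau\ge1/3$.

By independence, the conditional expectation of $W$ after (8) is

$$
W+\eta q\dot W+\eta^2q^2W(\dot S)+\eta^2q(1-q)\sum_kW([\dot S]_k)\le W-\eta q(1-C\eta)R .
$$

Fix $\eta$ with $C\eta\le1/2$. By (11), the right side is at most $(1-cq\gamma)W$.

It remains to relate $W$ to the output and the signal. By (10), $W\ge c\gamma\|y'\|^2$, so the squared tracking error is at most $C(\gamma^3/\alpha^2)W$. A signal increment $\Delta$ shifts $y$ by $-L^\dagger\Delta$ and $y'$ by $-(\alpha/\gamma^2)\bar\Delta\mathbb 1$. Since $\tau\le3/\gamma$ and the nonzero eigenvalues are at least $\gamma^2/\alpha$, the value of $W$ on this shift is at most $C(\alpha^2/\gamma^3)\|\Delta\|^2$. The triangle inequality for $(\mathbb EW)^{1/2}$, together with $\gamma\ge1/(2T_d(g))$, yields (13). ∎

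## 6. A MATCHING LOWER BOUND

### 6.1. The hard networks

Each case uses a family of Laplacians $\nu L$, with $\nu\in[1,4]$, where $L$ has gap exactly $g$.

*Rings, for $d=1$.* Let $K$ be the largest integer with $\sin^2(\pi/K)\ge3g$. Give each edge of the ring the weight $a=g/(4\sin^2(\pi/K))$, which lies in $[1/16,1/12]$ for small $g$. The eigenvalues of $\nu L$ are $\nu\mu_l$, where $\mu_l=4a\sin^2(\pi l/K)$. Condition (2) holds with $B=48$, by (24) below.

Draw $\nu$ with density proportional to $(\nu-1)^{-1/2}$. We claim that the averaged spectral measure satisfies

$$
\bar\rho(d\mu)\ge\frac{c\,d\mu}{\sqrt{\mu-g}}\quad\text{on }(g,\mu_*],\qquad\mu_*=\tfrac14.\tag{15}
$$

For $\mu\le4g$, the branch $l=1$ suffices because $K\sqrt g\le C$. For $\mu>4g$, define $l_0\in(2,K/2]$ by $4a\sin^2(\pi l_0/K)=\mu$. There are at least $l_0/4\ge cK\sqrt\mu$ integers $l\in[l_0/2,l_0)$. Each has $\mu_l\in[\mu/4,\mu)$ and contributes density at least $c/(K\mu)$. This proves (15). It also shows that every point of $[g,\mu_*]$ is an eigenvalue of some member of the family.

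*Tori, for $d>1$.* Let $D=\lceil d\rceil$. Take the product of $D$ rings constructed for the gap $Dg$, and divide the weights by $D$. The spectral mass of $[0,\mu]$ is at most $\min\{1,(48\sqrt{D\mu})^D\}$, which gives (2). The eigenvalues of the family cover $[g,\mu_*]$ with $\mu_*=1/(4D)$.

*Weighted cubes, for $d<1$.* Let $n$ be the smallest integer with $4^{-n/d}\le g$. On $\{0,1\}^n$, give the edges in direction $j$ the weight $w_j/2$, where $w_j=\max\{4^{-j/d},g\}$. The eigenvalues of $L$ are the subset sums of the $w_j$. A sum that is at most $\mu$ omits every $w_j>\mu$, so (2) holds with $B=2$. Also, $K=2^n\le2g^{-d/2}$.

All these networks are translation invariant on an abelian group. They have an orthogonal eigenbasis of characters $\phi$ with $|\phi_k|=1$, and all agents have the same spectral measure $\rho$. Its variance is $\sum_{\ell\ne k}a_{\ell k}^2\ge c$.

### 6.2. Characteristic roots

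Fix a strategy of message length $b$ whose gain is at most $\Gamma<\infty$ on one of these families. Append the signal to the register vector, and let $e$ be the corresponding basis vector. Pad $P,Q$ with a zero row and $h$ with a zero entry. Define

$$
M_\mu=P+(1-\mu)Q,\qquad\Phi_\mu=I+qM_\mu,\qquad\mathcal M=I\otimes P+A\otimes Q.
$$

For the step signal $r_i=\phi$, $i\ge1$, the extended network state obeys

$$
S_i=S_{i-1}+\sum_k\xi_{k,i}\,\mathcal M[S_{i-1}]_k,\qquad S_0=\phi\otimes e.\tag{16}
$$

We remove redundant registers as follows. Restrict to the smallest subspace that contains $e$ and is invariant under $P,Q$. Then take the quotient by its largest invariant subspace on which $h^{\mathsf T}$ vanishes. This reduction does not depend on the network, preserves the outputs, and does not increase $\operatorname{rank}Q$.

For complex $s$, the polynomial $\lambda\mapsto\det(sI-M_\lambda)$ has degree at most $b$. Denote its roots by $\lambda_1(s),\dots,\lambda_b(s)$, completing the list with $\infty$ if necessary. Put

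$$
s_0=\frac{\epsilon}{1+\Gamma/N},\tag{17}
$$

where the small constant $\epsilon=\epsilon(b)\le1/20$ is chosen in Lemma 3.

The next two lemmas constrain the roots in opposite directions. Stability keeps them away from the spectrum, while accuracy forces one of them toward zero.

**Lemma 2 (Stability Constraint).** *For each network in the family and each of its eigenvalues $\mu$, the spectral radius of $\Phi_\mu$ is less than $1+qs_0$. In particular, $sI-M_\mu$ is invertible for $\operatorname{Re}s\ge s_0$. Moreover,*

$$
\int\!\!\int_{-1}^1\sum_{l=1}^b\frac{\omega^2}{|\mu-\lambda_l(s_0+\imath\omega)|^2}\,d\omega\,\rho(d\mu)\le C,\tag{18}
$$

*and there is a Hilbert norm in which $Q$ and all $M_\mu$, $0\le\mu\le2$, have operator norm at most $C$.*

**Proof**: Let $\beta=1/(1+2qs_0)$. For a character $\phi$, start (16) from $\phi\otimes\sigma$ and set

$$
V_\phi(\sigma)=\frac qK\sum_{i\ge0}\beta^i\,\mathbb E\|x_i\|^2,\qquad
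\|\sigma\|_*^2=|h^{\mathsf T}\sigma|^2+\frac{\beta(1-q)}K\sum_\psi V_\psi(M_{\mu_\psi}\sigma).
$$

The last sum is over all characters, and infinite values are allowed for now. With $e_k$ the $k$-th basis vector of $\mathbb C^K$, the state after one iteration is

$$
\phi\otimes\Phi_{\mu_\phi}\sigma+\sum_k(\xi_{k,1}-q)\,\phi_k\,\mathcal M(e_k\otimes\sigma).
$$

The random coefficients are centered and uncorrelated, with variance $q(1-q)$. Their contribution to the output energy at any later time is therefore a trace in the basis $\{e_k\}$. Evaluating this trace in the basis $\{\psi/\sqrt K\}$ and summing over time gives

$$
V_\phi(\sigma)=q\|\sigma\|_*^2+\beta V_\phi(\Phi_{\mu_\phi}\sigma).\tag{19}
$$

Iterate (19), replace $\sigma$ by $M_{\mu_\phi}\sigma$, and average over $\phi$. Since $\beta(1-q)\ge1/4$,

$$
\int q\sum_{i\ge0}\beta^i\|\Phi_\mu^iM_\mu\sigma\|_*^2\,\rho(d\mu)\le4\|\sigma\|_*^2.\tag{20}
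$$

For a nonconstant character, finite gain implies $V_\phi(e)<\infty$, and hence $\|e\|_*<\infty$. By (20), the subspaces on which $\|\cdot\|_*$ is finite and zero are both invariant under $M_\mu$ for two distinct values of $\mu$. They are therefore invariant under $P,Q$. By our reduction, the first is the whole space and the second is trivial. Thus $\|\cdot\|_*$ is a Hilbert norm.

Applying (20) to eigenvectors shows that each eigenvalue of $\Phi_\mu$ either equals $1$ or has modulus below $\beta^{-1/2}<1+qs_0$. This proves the first assertion.

Next, $\exp(tM_\mu)$ is the average of $\Phi_\mu^i$ when $i$ is Poisson with mean $t/q$. The integral of the $i$-th Poisson probability against $\exp(-2s_0t)\,dt$ is $q\beta^{i+1}$. Jensen's inequality and (20) give

$$
\int\!\!\int_0^\infty\exp(-2s_0t)\,\|\exp(tM_\mu)M_\mu\sigma\|_*^2\,dt\,\rho(d\mu)\le4\|\sigma\|_*^2.\tag{21}
$$

Let $\Lambda=\max_{0\le\mu\le2}\|M_\mu\|_*$, and suppose $\Lambda\ge1$. For $t\le1/(4\Lambda)$ we have $\|\exp(tM_\mu)-I\|_*\le1/2$. Restricting (21) to these times, and writing $\bar\mu$ for the mean of $\rho$, yields

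$$
C\Lambda\|\sigma\|_*^2\ge\int\|M_\mu\sigma\|_*^2\,\rho(d\mu)=\|M_{\bar\mu}\sigma\|_*^2+\operatorname{var}(\rho)\|Q\sigma\|_*^2\ge c\max_{0\le\mu\le2}\|M_\mu\sigma\|_*^2 .
$$

Hence $\Lambda\le C$. Since $2Q=M_0-M_2$, also $\|Q\|_*\le C$.

Finally, let $s=s_0+\imath\omega$. Apply Plancherel's theorem to (21), and use $s(sI-M_\mu)^{-1}=I+(sI-M_\mu)^{-1}M_\mu$. Summing over the images under $Q$ of an orthonormal basis gives

$$
\int\!\!\int_{-1}^1|s|^2\,\|(sI-M_\mu)^{-1}Q\|_{\rm HS}^2\,d\omega\,\rho(d\mu)\le C\|Q\|_{\rm HS}^2\le Cb,
$$

where the Hilbert–Schmidt norm refers to $\|\cdot\|_*$. The nonzero eigenvalues of $(sI-M_\mu)^{-1}Q$ are the numbers $1/(\mu-\lambda_l(s))$ for the finite roots. By Schur's inequality, their squared moduli sum to at most the squared Hilbert–Schmidt norm. This proves (18). ∎

The norm $\|\cdot\|_*$ depends on the network, but the roots do not. We may therefore average (18) over the family.

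**Lemma 3 (Accuracy Constraint).** *If $\epsilon=\epsilon(b)$ is small enough, then for every $s$ with $\operatorname{Re}s\ge s_0$ and $|s|\le2s_0$, some root satisfies $|\lambda_l(s)|<g/2$.*

**Proof**: Apply the ramp $r_i=i\phi$, where $\phi$ is a real unit eigenvector with eigenvalue $\mu$. The mean output is $\varphi_i(\mu)\phi$, where $\varphi_i(\mu)=\sum_{j=0}^ih^{\mathsf T}\Phi_\mu^je$. Every $\mu\in[g,4g]$ occurs in the family, so

$$
|\varphi_i(\mu)|\le\Gamma\quad(g\le\mu\le4g),\qquad|\varphi_i(0)-i|\le\Gamma.
$$

With $\zeta=1+qs$, summation by parts gives

$$
H(\mu):=s\,h^{\mathsf T}(sI-M_\mu)^{-1}e=\frac{(\zeta-1)^2}\zeta\sum_{i\ge0}\zeta^{-i-1}\varphi_i(\mu).
$$

The resolvent expansion is valid by Lemma 2. Since $q\Gamma|s|^2/\operatorname{Re}s\le4\epsilon$, we obtain $|H|\le4\epsilon$ on $[g,4g]$ and $|H(0)-1/\zeta|\le4\epsilon$. In particular, $|H(0)|\ge1/2$.

By Cramer's rule, $H=H_1/H_0$, where $H_0(\mu)=\det(sI-M_\mu)$ and both polynomials have degree at most $b$. Interpolation at $b+1$ equally spaced points gives $|H_1(0)|\le C_b\max_{[g,4g]}|H_1|$.

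If every root had modulus at least $g/2$, then $|H_0(\mu)|\le9^b|H_0(0)|$ on $[g,4g]$. It would follow that $1/2\le4\epsilon\,9^bC_b$, which is false for small $\epsilon$. ∎

### 6.3. Optimality of Algorithm 1

**Theorem 2 (Lower Bound).** *Fix $d>0$, $b\ge1$, and $B\ge B_0(d)$, where $B_0(d)$ is large enough to admit the networks of Sec. 6.1. For all sufficiently small $g$ and all $N\ge2$, every linear coordinate strategy of message length $b$ satisfies, under independent selection,*

$$
\sup_{A\in\mathcal A_d(g)}\Gamma(A)\ge c(d,b)\,N\,T_d(g).
$$

**Proof**: We may assume that the supremum is finite. By (17), and because $T_d(g)\to\infty$ as $g\to0$, it suffices to prove $1/s_0\ge cT_d(g)$.

*Case $d<1$.* Take the cube with $\nu=1$. Its eigenvalue $g$ has mass at least $1/K$. Restrict (18) to this eigenvalue and to $|\omega|\le s_0$. Lemma 3 gives

$$
s_0^3\le CKg^2\le Cg^{2-d/2},
$$

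as required.

*A function with positive real part.* Now let $d\ge1$. For $\operatorname{Re}s\ge s_0$, Lemma 2 shows that no root lies in $[g,\mu_*]$. Using the principal square root, define

$$
\chi(\lambda)=\sqrt{\frac{\mu_*-\lambda}{g-\lambda}},\quad\chi(\infty)=1,\qquad Y(s)=\sum_{l=1}^b\chi(\lambda_l(s)),\qquad F(s)=\frac1{Y(s)}.
$$

Each summand of $Y$ has positive real part. The representation

$$
Y(s)=b+\operatorname{tr}\Big[\big(I+(\mu_*-g)(sI-M_g)^{-1}Q\big)^{1/2}-I\Big]
$$

shows that $Y$ is analytic on the closed half-plane, real for real $s$, and tends to $b$ at infinity. Thus $F$ is bounded and analytic there, with positive real part.

If $|\lambda|<g/2$, then $\operatorname{Re}\chi(\lambda)\ge c/\sqrt g$. Lemma 3 at $s=2s_0$ therefore gives

$$
Z:=\frac{F(2s_0)}{s_0}\le\frac{C\sqrt g}{s_0}.\tag{22}
$$

For $t>0$, the Poisson formula reads

$$
\frac{F(s_0+t)}t=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}F(s_0+\imath\omega)}{t^2+\omega^2}\,d\omega.\tag{23}
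$$

The right side decreases with $t$, so $F(s_0+t)\le Zt$ for $t\ge s_0$.

For a sufficiently large constant $t$, the norm bounds of Lemma 2 give $\|((s_0+t)I-M_g)^{-1}Q\|_*\le1$. Then $Y(s_0+t)\le2b$, and hence $Z\ge c$. By (22), $1/s_0\ge cg^{-1/2}$. This settles the case $d>1$.

*Case $d=1$.* Substitute $\mu=(g+\mu_*t^2)/(1+t^2)$. For $\chi=\chi(\lambda)$,

$$
\int_g^{\mu_*}\Big|\frac{\mu_*-\lambda}{\mu-\lambda}\Big|^2\frac{d\mu}{\sqrt{\mu-g}}
=2\sqrt{\mu_*-g}\int_0^\infty\frac{\sqrt{1+t^2}\,dt}{|t^2+\chi^{-2}|^2}
\ge\frac\pi2\sqrt{\mu_*-g}\;\frac{|\chi|^4}{\operatorname{Re}\chi}.
$$

Here we used $\int_0^\infty|t^2+w^2|^{-2}dt=\pi/(4|w|^2\operatorname{Re}w)$ for $\operatorname{Re}w>0$. The squared ratio on the left is at most $2+2|\mu-\lambda|^{-2}$.

Let $\chi_l$ be a summand of $Y$ of largest modulus. Then $|Y|\le b|\chi_l|$ and $\operatorname{Re}Y\ge\operatorname{Re}\chi_l$. Together with (15), this gives

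$$
\frac1{|F|^2\operatorname{Re}F}=\frac{|Y|^4}{\operatorname{Re}Y}\le C+C\sum_l\int\frac{\bar\rho(d\mu)}{|\mu-\lambda_l|^2}.
$$

For $s_0\le\omega\le1$, put

$$
u(\omega)=\frac{|F(s_0+\imath\omega)|}\omega,\qquad v(\omega)=\frac{\operatorname{Re}F(s_0+\imath\omega)}\omega,\qquad \mathcal L=\log\frac1{s_0}.
$$

We claim that

$$
\int_{s_0}^1\frac1{u^2v}\frac{d\omega}\omega\le C,\qquad
\int_{s_0}^1v\,\frac{d\omega}\omega\le CZ,\qquad
\int_{s_0}^1\sqrt u\,\frac{d\omega}\omega\le C\sqrt Z\,\mathcal L .
$$

The first estimate follows from the bound on $1/(|F|^2\operatorname{Re}F)$ and the average of (18) over $\nu$. The second is (23) at $t=s_0$.

For the third, apply the Poisson formula to $\sqrt F$, whose real part is at least $\sqrt{|F|/2}$. For $t\ge s_0$, this gives

$$
\frac1t\int_t^{2t}\sqrt{|F(s_0+\imath\omega)|}\,d\omega\le C\sqrt{F(s_0+t)}\le C\sqrt{Zt}.
$$

Each dyadic interval thus contributes at most $C\sqrt Z$, and there are at most $C\mathcal L$ such intervals.

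Now apply Hölder's inequality to $1=(u^2v)^{-1/6}\,v^{1/6}\,(\sqrt u)^{2/3}$:

$$
\mathcal L=\int_{s_0}^1\frac{d\omega}\omega\le CZ^{1/6}\big(\sqrt Z\,\mathcal L\big)^{2/3}.
$$

Hence $Z\ge c\mathcal L^{2/3}$. We already know that $1/s_0\ge cg^{-1/2}$, so $\mathcal L\ge c\log(1/g)$. Substituting into (22) gives $1/s_0\ge cg^{-1/2}\log^{2/3}(1/g)$. ∎

**Remark:** The proof uses accuracy only for zero-average signals, and for the network average of the mean output under a common ramp. It therefore also applies to the unnormalized push-sum error $h^{\mathsf T}z_{k,i}-\bar r_i\,p_{k,i}$, for any weights with $\sum_kp_{k,i}=K$. It makes no claim about the error after division by $p_{k,i}$.

## 7. EFFECT OF TOPOLOGY ON PERFORMANCE

Dimension one is the worst case when edge weights are bounded below, as they are under the Metropolis rule on graphs of bounded degree.

**Corollary 1 (Weights Bounded Below).** *Fix $0<w\le1/16$ and $b\ge2$. Consider the connected, symmetric, doubly stochastic networks with gap in $[g,4g]$ and all edge weights at least $w$. Under independent selection, the minimax gain of linear coordinate strategies of message length $b$ is*

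$$
\Theta\big(Ng^{-1/2}\log^{2/3}(1/g)\big)\qquad\text{as }g\to0,
$$

*with constants that depend only on $w$ and $b$.*

**Proof**: The rings of Sec. 6.1 belong to this class, which gives the lower bound. For the upper bound we verify (2), following the spectral embedding argument of [18].

Let $\varrho=\rho_k((0,\mu])$ and assume $\varrho>0$. Let $f$ be the normalized projection of $e_k$ onto the corresponding eigenspaces. Then $f_k=\sqrt\varrho$, $\sum_\ell f_\ell=0$, and $f^{\mathsf T}Lf\le\mu$.

Follow a simple path from $k$ toward an agent where $f$ is negative, and stop when $f$ first drops to $\sqrt\varrho/2$ or below. Since $\|f\|=1$, this takes at most $4/\varrho$ edges. Cauchy–Schwarz gives $\mu\ge w\varrho^2/16$, that is, $\varrho\le4\sqrt{\mu/w}$.

Averaging this bound over $k$ at $\mu=4g$ gives $1/K\le8\sqrt{g/w}$. The zero eigenvalue has mass $1/K$, so

$$
\rho_k([0,\mu])\le12\sqrt{\mu/w}\qquad(\mu\ge g).\tag{24}
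$$

Theorem 1 now applies with $d=1$. ∎

For the cyclic topology simulated in [1], the gap has order $K^{-2}$, and the tracking gains compare as follows.

| Selection | Strategy | Tracking gain on a ring |
|---|---|---|
| Synchronized | Algorithm 3 of [1] | $O(NK^2)$ |
| Synchronized | Recursion (5) | $O(NK)$ |
| Independent | Algorithm 1 | $O(NK\log^{2/3}K)$ |
| Independent | Any strategy (3) with bounded $b$, worst edge weight in $[1/16,1/3]$ | $\Omega(NK\log^{2/3}K)$ |

On square two-dimensional tori the logarithm disappears, and Algorithm 1 has gain $O(N\sqrt K)$.

## 8. CONCLUSION AND FUTURE WORKS

We determined the minimax tracking error of linear coordinate strategies with bounded messages, for every spectral dimension $d>0$ and a gap known within a factor of four. Independent selection matches the synchronized bound $Ng^{-1/2}$ exactly when $d>1$. It loses a factor $\log^{2/3}(1/g)$ at $d=1$ and a power of $1/g$ below that. We did not optimize the constants, including the step-size of Algorithm 1.

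The lower bound on rings uses a range of edge weights and a fixed message length. It remains open whether the logarithm persists for a strategy tuned to one exactly known ring, or for messages whose length grows with $1/g$. We also do not know whether logarithmically many registers are necessary.
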